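# Pairs cannot replace labels: a computational dichotomy for weak supervision under cryptographic assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Similar unlabeled (SU) classification learns from same-class pairs and unlabeled points, and efficient SU algorithms are known for linear and kernel models. We ask whether every class that is efficiently learnable from labels is also efficiently learnable from such data. We answer this question for every scheme that reveals tuples of bounded length with probabilities depending only on their hidden binary labels.

Assume subexponential security of indistinguishability obfuscation, one-way functions, and learning parity with noise (LPN) over large fields. With the class prior known, a scheme preserves all efficient PAC learning if and only if it can produce an example of each class with certainty. Thus similar pairs, dissimilar pairs and unlabeled data together cannot replace labels. More generally, for each nontrivial relation on labels we construct a class that is efficiently learnable from exactly those schemes that can guarantee the relation. It follows that similar pairs and dissimilar pairs are computationally incomparable.

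In contrast, and without assumptions, every informative scheme with known prior supports all statistical query learning, up to exchanging the class names. Our hard classes are cryptographic constructions with deterministic labels.

**Keywords** Weakly-supervised learning · SU classification · Computational learning theory · Statistical queries

## 1 Introduction

Weakly-supervised classification replaces labels by information that is cheaper or less sensitive. In SU classification (Bao et al. 2018), the learner sees unlabeled points and pairs of points known to share a class. Later work adds dissimilar pairs (Shimada et al. 2021). Statistically, such data go a long way: they determine the decision boundary with polynomially many samples (Bao et al. 2022).

Shi et al. (2021) turned to computation. They asked how nonlinear classifiers can be learned efficiently from SU data, and gave a stochastic gradient method for kernel models. Their method rewrites a supervised expectation in terms of weak data. This suggests a general question:

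*If a class can be learned efficiently from labels, can it be learned efficiently from pairs?*

We show, under cryptographic assumptions, that the answer is no. We also determine exactly which forms of weak supervision do have this property. Table 1 lists some cases.

**Table 1** Which efficiently learnable classes remain efficiently learnable

| Supervision (with unlabeled data) | Classes certified | All statistical query classes | All PAC classes |
|---|---|---|---|
| Label proportions in bags of fixed size | both | yes | yes |
| Similar pairs | none | yes | no |
| Dissimilar pairs | none | yes | no |
| Similar and dissimilar pairs | none | yes | no |
| Groups of fixed size, split into unnamed classes | none | yes | no |
| Multiple-instance bags of size at least 2 | negative | yes | no |

(The prior is known and learning is up to a global sign. The entries "no" use Assumptions 1–3.)

The main difficulty comes from dissimilar pairs. Natural hard classes hide linear equations among the positive examples. A dissimilar pair says that one of two equations is certainly true, and this exposes the secret to algebraic attacks. We hide the equations by obfuscation, but must then prove that a program which answers on exponentially many inputs looks like one that never answers. Indistinguishability obfuscation gives no direct way to do this. Our proof uses a sequence of independent LPN instances, each of which prepares the ground for the next.

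**Contributions**

1. Under Assumptions 1–3, for every nontrivial relation $R$ on labels, we construct a class that is efficiently learnable from a scheme exactly when the scheme can guarantee $R$ (Theorem 1).
2. Under the same assumptions, we characterize the schemes that can replace labels. Unconditionally, we show that every informative scheme supports statistical query learning (Theorem 2).
3. For SU data alone, we separate pairs from labels using only LPN and the class of hyperplanes over a finite field (Theorem 3).

Sect. 2 reviews related works and sect. 3 gives the definitions. Sect. 4 describes the hard classes and their learning algorithm. The results are stated in sect. 5 and applied to pairwise supervision in sect. 6. Sect. 7 contains the proofs, and sect. 8 concludes.

## 2 Related works

### 2.1 Weakly supervised learning

Bao et al. (2018), Shimada et al. (2021) and Shi et al. (2021) learn from pairs through rewritten risks. Bao et al. (2022) and Duan et al. (2023) show that pairwise labels carry enough statistical information for classification. These works do not address whether polynomial-time learnability is preserved in general.

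Kearns (1998) showed that statistical query (SQ) algorithms tolerate random label noise. Related reductions are known for positive and unlabeled data (Denis 1998), multiple-instance bags (Blum and Kalai 1998), and conditionally independent views (Blum and Mitchell 1998). Our positive result follows this line.

In the negative direction, parities are believed to separate clean labels from noisy ones (see Blum et al. 2003). They do not separate labels from pairs, because a pair gives a clean equation for the sum of its two points. Fish and Reyzin (2017) prove separations for label proportions in a different model, where the goal is to match a proportion. We know of no earlier superpolynomial separation between labels and exact pairwise labels for learners with unrestricted hypotheses.

### 2.2 Cryptographic separations

Cryptography has been used to separate PAC learning from online learning (Blum 1994) and from private learning (Bun and Zhandry 2016).

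Our encoding is a form of multi-input functional encryption (Goldwasser et al. 2014). Lemma 1 is essentially the unbounded-message result of Goyal et al. (2016), built on double encryption (Naor and Yung 1990) and punctured programs (Sahai and Waters 2014). We include its proof for completeness.

The new step is Lemma 2, which concerns a family of evasive programs (Barak et al. 2014). Lockable obfuscation (Goyal et al. 2017; Wichs and Zirdelis 2017) treats a related task, but needs a lock value that is unpredictable given the rest of the program. In our setting, the program and the weak data together determine how to open the lock. Our proof also uses the linearization method of Arora and Ge (2011), as a decoder inside the reduction.

## 3 Preliminaries

### 3.1 Supervised binary classification

A *concept class* consists, for each $n$, of functions $c:\{0,1\}^{\mathrm{poly}(n)}\to\{\pm1\}$ computed by circuits of a fixed polynomial size. An example $x$ is drawn from an arbitrary distribution $P$ and has label $y=c(x)$. We write $\pi_\pm$ for the class priors, $P_\pm$ for the class-conditional distributions, and $\mathrm{err}(h)=P(h\ne c)$.

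A class is *efficiently PAC learnable* if error $\epsilon$ can be reached from labeled examples in time $\mathrm{poly}(n,1/\epsilon)$, with probability at least $2/3$, for all $c$ and $P$ (Valiant 1984). It is *efficiently SQ learnable* if this can be done using only estimates, to inverse polynomial accuracy, of expectations of bounded, efficiently computable functions of $(x,y)$.

### 3.2 Weak supervision schemes

A *source* of arity $k$ is a nonzero function $w:\{\pm1\}^k\to[0,1]$. A call to it draws $x_1,\dots,x_k$ independently from $P$. It reveals this tuple, without labels, with probability $w(y_1,\dots,y_k)$, and otherwise reports failure. A revealed tuple has label pattern $y$ with probability proportional to $w(y)\prod_i\pi_{y_i}$. Given the pattern, its entries are independent with laws $P_{y_i}$.

A *scheme* $\mathcal W$ is a finite set of sources, independent of $n$, that includes the unlabeled source $w\equiv1$ of arity one. It is *informative* if some source is nonconstant.

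Similar pairs are given by $w=\mathbf 1[y_1=y_2]$. A revealed similar pair has the usual SU law
$$\frac{\pi_+^2\,P_+\otimes P_++\pi_-^2\,P_-\otimes P_-}{\pi_S},\qquad \pi_S=\pi_+^2+\pi_-^2. \tag{1}$$
Dissimilar pairs are given by $w=\mathbf 1[y_1\ne y_2]$. An annotation with finitely many possible answers is represented by one source per answer.

**Definition 1** A class is *efficiently learnable from $\mathcal W$* if an algorithm, given $\epsilon$, $\pi_+$ and access to the sources, runs in time $\mathrm{poly}(n,1/\epsilon)$ and outputs a circuit $h$ such that
$$\min\{\mathrm{err}(h),\mathrm{err}(-h)\}\le\epsilon$$
with probability at least $2/3$, for all $c$ and $P$.

We allow a sign change because pairs may be unable to name the classes. Giving the prior and allowing the sign change both strengthen our lower bounds.

**Definition 2** A scheme *forces* a relation $R\subseteq\{\pm1\}^r$ if one can fix a list of its sources (repetitions allowed) and $r$ distinct positions in their tuples with the following property. For every choice of one pattern from the support of each listed source, the labels at these positions lie in $R$. The scheme *certifies* class $s$ if it forces $\{s\}$.

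Whether a scheme forces $R$ is a finite check on the supports of its sources.

### 3.3 Cryptographic tools

All distinguishers are nonuniform circuits. "Indistinguishable" means that circuits of size polynomial in $n$ have advantage $n^{-\omega(1)}$.

An *indistinguishability obfuscator* is a randomized polynomial-time map from circuits to equivalent circuits, such that the obfuscations of two equivalent circuits of equal size are indistinguishable.

One-way functions yield the following standard tools (Håstad et al. 1999; see Sahai and Waters 2014). They are subexponentially secure if the one-way function is.

- A length-doubling pseudorandom generator $G$.
- Perfectly correct symmetric encryption $(\mathrm{Enc},\mathrm{Dec})$, secure against chosen plaintexts. We define $\mathrm{Dec}$ on all strings.
- A *puncturable* pseudorandom function $F_K$. For any point $u^*$ there is a punctured key that evaluates $F_K$ everywhere else, and $F_K(u^*)$ remains pseudorandom given that key.

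For *LPN* in dimension $\ell$, fix an $\ell$-bit prime $q$ and a uniform secret $s\in\mathbb F_q^\ell$. A sample is $(a,\langle a,s\rangle+e)$ with $a$ uniform. At noise rate $\delta$, the error $e$ is zero with probability $1-\delta$ and is otherwise a uniform nonzero element. The problem is to distinguish such samples from uniform vectors (see Ishai et al. 2009).

## 4 Locked concept classes

Fix a relation $\emptyset\ne R\subsetneq\{\pm1\}^r$ and put $m=rn$. Each example will contain an encrypted label and a public program. The program decrypts labels for anyone who presents $n$ disjoint blocks of examples, each satisfying $R$.

### 4.1 Encoding a table

A *system* consists of payloads $p_1,\dots,p_N\in\{0,1\}^{n^2}$ and a circuit $\Pi$ of size at most $n^9$ that takes $m+1$ payloads. Here $N$ may be any polynomial in $n$. An *input* is an index tuple $\mathbf i=(i_0,\dots,i_m)$ with $i_1,\dots,i_m$ distinct. The *table* of the system is
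$$T(\mathbf i)=\Pi(p_{i_0},\dots,p_{i_m}).$$

To encode the system, draw keys $K_0,K_1,K_2$ and set
$$u_i=(\mathrm{Enc}_{K_1}(p_i),\mathrm{Enc}_{K_2}(p_i)).$$
Let $E$ be an obfuscation of the following circuit, whose arguments are $m+1$ pairs $(u,\sigma)$, numbered from $0$.

1. If some argument has $G(\sigma)\ne G(F_{K_0}(u))$, output "invalid".
2. If the strings $u$ in arguments $1,\dots,m$ are not distinct, output $\bot$.
3. Decrypt the first component of each $u$ and apply $\Pi$.

The *encoding* is the list of examples $x_i=(E,u_i,F_{K_0}(u_i))$.

Encryption uses security parameter $n$. The obfuscator, $F$ and $G$ use a larger polynomial parameter $\lambda$, chosen in sect. 7.1, and the circuit is padded to the largest size needed there. The length of an example does not depend on $N$.

### 4.2 The class $\mathcal C_R$

Read the first bit of a payload as a label. Let $\Pi_R$ output the label of payload $0$ if each of the $n$ consecutive blocks of $r$ labels in payloads $1,\dots,m$ lies in $R$. Otherwise it outputs $\bot$.

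Each choice of keys, together with an obfuscated program $E$ for $\Pi_R$, defines a concept. Call $x=(E',u,\sigma)$ *valid* if $E'=E$ and $(u,\sigma)$ passes step 1. The label of a valid example is the label obtained by decrypting the first component of $u$. All other examples have label $-1$. The class $\mathcal C_R$ consists of these concepts.

In the *hard instance* with prior $\pi_+$, the keys and the obfuscation are random. An example of class $s$ is a fresh encoding of the payload consisting of $s$ padded with zeros.

### 4.3 Learning algorithm

Anyone who knows $E$ can test validity by running $E$ on $m+1$ copies of an argument. Algorithm 1 learns $\mathcal C_R$, under every distribution, from any scheme that forces $R$. Steps 3 and 5 use the procedures of sect. 7.3.

**Algorithm 1** Learning $\mathcal C_R$

If $\min(\pi_+,\pi_-)\le\epsilon$, return a constant. Otherwise, carry out steps 1–4 for each program $E$ occurring in a small unlabeled sample, and then step 5.

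1. Draw unlabeled examples, and call $u$ *seen* if it occurs in a valid one.
2. Partition the domain into cells: the invalid examples, the valid examples with unseen $u$, and one cell of valid examples for each seen $u$.
3. Estimate the majority label in each cell, and add the resulting classifiers to a list.
4. Collect $n$ blocks that are forced to satisfy $R$ and lie in the unseen cell. Fix them as arguments $1,\dots,m$ of $E$. Add the classifier that predicts $+1$ exactly on the valid examples where $E$ then returns $+1$.
5. Return the listed classifier with the largest estimated absolute covariance with the label.

## 5 Complexity analysis

We use the following assumptions. In each of them, there is a constant $\varepsilon>0$ such that, for large security parameter $\lambda$, circuits of size $2^{\lambda^\varepsilon}$ have advantage at most $2^{-\lambda^\varepsilon}$.

**Assumption 1** (Obfuscation.) There is a subexponentially secure indistinguishability obfuscator for polynomial-size circuits.

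**Assumption 2** (One-way functions.) There is a subexponentially secure one-way function.

**Assumption 3** (LPN.) LPN as in sect. 3.3, with noise rate $1/2$, is subexponentially hard in the dimension. The number of samples is limited only by the size of the distinguisher.

Jain et al. (2021) derive Assumption 1 from subexponential versions of well-studied assumptions. We do not assume ideal or differing-inputs obfuscation.

The first lemma says that an encoding reveals nothing that distinguishes two systems with the same table.

**Lemma 1** Under Assumptions 1 and 2, two systems with the same polynomial number of payloads and the same table have indistinguishable encodings.

For random tables, we may therefore write $T\approx T'$ when their encodings are indistinguishable, without naming the systems that implement them.

Now let $\omega\in\{0,1\}^M$ be uniform *hidden bits*, with $M$ polynomial in $n$. Fix a constant $t$. Each example *owns* at most $t$ of the bits, and a bit may have several owners. We use three terms.

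- A *rule* is a function of the input $\mathbf i$, computed by a circuit of size at most $n^8$ from strings of $O(n)$ bits attached to the examples in $\mathbf i$. The circuit and the strings do not depend on $\omega$. A rule that *reads* $\omega$ is also given the bits owned by those examples.
- A *clause* is a pair $(A,\alpha)$, where $A$ is a set of at most $t$ bit positions and $\alpha\in\{0,1\}^A$. It is *true* if $\omega|_A\ne\alpha$.
- A *bet* of size $B$ is a list of $B$ clauses with pairwise disjoint sets $A$. It *wins* if all its clauses are true.

**Lemma 2** (Lock lemma) Suppose that Assumptions 1–3 hold, and fix $\beta\in(0,1)$. Let $T_\omega$ be a rule that reads $\omega$, and let $T_0$ be a rule that does not. Suppose that a further rule, which does not read $\omega$, assigns to each input a bet of size $\lceil n^\beta\rceil$ on bits owned by its examples. If
$$T_\omega(\mathbf i)=T_0(\mathbf i)\quad\text{whenever the bet of }\mathbf i\text{ does not win},$$
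then $T_\omega\approx T_0$.

**Remark 1** The lemma is not a union bound. In our application the two tables differ on exponentially many inputs. Nor does it hold for a distinguisher that knows $\omega$.

**Theorem 1** (Separation) Let $\emptyset\ne R\subsetneq\{\pm1\}^r$, and let $\mathcal W$ be a scheme.

(a) The class $\mathcal C_R$ is efficiently PAC learnable. If $\mathcal W$ forces $R$, then $\mathcal C_R$ is efficiently learnable from $\mathcal W$.

(b) Suppose that Assumptions 1–3 hold and that $\mathcal W$ does not force $R$. Fix $\pi_+\in(0,1)$ and $\beta\in(0,1)$. Consider a polynomial-size predictor with access to $\mathcal W$ and to at most $n-n^\beta$ labeled examples from the hard instance. It predicts the label of a fresh example with probability at most
$$\max(\pi_+,\pi_-)+n^{-\omega(1)}.$$
In particular, $\mathcal C_R$ is not efficiently learnable from $\mathcal W$.

**Remark 2** For $R=\{+1\}$, any $n$ positive examples with distinct $u$ give the concept exactly. By (b), polynomially many calls to a scheme that does not certify the positive class cannot save even $n^\beta$ of these $n$ labels.

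**Theorem 2** (Dichotomy) Let $\mathcal W$ be a scheme.

(a) Under Assumptions 1–3, every efficiently PAC learnable class is efficiently learnable from $\mathcal W$ if and only if $\mathcal W$ certifies both classes. The "if" direction needs no assumption.

(b) If $\mathcal W$ is informative, then every efficiently SQ learnable class is efficiently learnable from $\mathcal W$. Moreover, every concept class is learnable from polynomially many calls to $\mathcal W$ when running time is unrestricted.

**Remark 3** By (b), the obstacle for informative schemes is purely computational. Part (b) also accounts for the success of gradient methods on SU data, and it includes the balanced prior, where the pointwise SU risk is undefined.

For similar pairs alone, obfuscation is unnecessary.

**Theorem 3** (SU classification) Let $c_s(a,b)=+1$ exactly when $b=\langle a,s\rangle$, for $(a,b)\in\mathbb F_q^{\ell+1}$. This class is efficiently PAC learnable. Fix $\pi_+\in(0,1)$, and suppose that LPN with noise rate $1-\pi_+/\sqrt{\pi_S}$ is hard for polynomial-size circuits. Then the class is not efficiently learnable from similar pairs and unlabeled data, even at this prior.

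## 6 Consequences for pairwise supervision

A *split group* of size $k$ consists of $k$ independent examples and their label vector multiplied by a hidden uniform sign. For fixed $k$ this is a scheme, with one source $\mathbf 1[y=\pm\bar y]$ for each split. The case $k=2$ gives similar and dissimilar pairs.

**Corollary 1** Suppose that Assumptions 1–3 hold. In each case below, some efficiently PAC learnable class is efficiently learnable from the first kind of data but not from the second. Unlabeled data are always available.

1. Labels; similar and dissimilar pairs together.
2. Similar pairs; dissimilar pairs.
3. Dissimilar pairs; similar pairs.
4. Split groups of size $k+1$; split groups of size $k$, for any fixed $k$.

*Proof* Apply Theorem 1 with the following relations.

1. Take $R=\{+1\}$. All supports are closed under a change of sign, so $R$ is not forced.
2. Take equality. Two distinct positions either form a dissimilar pair or belong to different tuples. In both cases their labels can differ.
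3. Take inequality. With similar pairs, all labels can be $+1$.
4. Take equality of $k+1$ labels. These positions meet at least two groups of size $k$, and one group can change sign by itself. □

The separation persists for groups almost as large as the supervised training set.

**Corollary 2** Suppose that Assumptions 1–3 hold. Take $R=\{+1\}$, the hard instance with $\pi_+=1/2$, and a fixed $\beta\in(0,1)$. One split group of size $4n$ gives the concept exactly, with probability $1-o(1)$. However, polynomially many split groups of size at most $n^{1-\beta}$, together with $n/2$ labeled examples, give a polynomial-size predictor only negligible advantage.

The proof is at the end of sect. 7.4.

## 7 Detailed proofs

### 7.1 Proof of Lemma 1

Let the systems be $(\Pi,p)$ and $(\Pi',p')$. We pass from one encoding to the other in four steps.

1. Change the second ciphertexts to encryptions of $p'_i$.
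2. Change the program to decrypt second components and apply $\Pi'$.
3. Change the first ciphertexts to encryptions of $p'_i$.
4. Change the program to decrypt first components and apply $\Pi'$.

Steps 1 and 3 follow from the security of encryption, since the relevant key is absent from the program.

For steps 2 and 4, fix the encryption keys and the issued strings $u_1,\dots,u_N$. After checking validity, the old and new programs compute functions $f$ and $f'$ of $m+1$ strings $u$. These functions agree whenever all the strings were issued, because the tables are equal.

Let $D$ be the total length of these strings. It does not depend on $\lambda$. For $0\le\tau\le2^D$, let $C_\tau$ check validity, then use $f'$ if the concatenated strings represent a number below $\tau$, and use $f$ otherwise.

If $f(\tau)=f'(\tau)$, then $C_\tau$ and $C_{\tau+1}$ are equivalent. Otherwise $\tau$ has a component $u^*$ that was not issued. In that case, modify both circuits as follows.

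- Puncture $K_0$ at $u^*$, and check validity there against the stored value $G(F_{K_0}(u^*))$. This preserves the functions. All issued examples can be computed from the punctured key.
- Replace $F_{K_0}(u^*)$ by a uniform $\lambda$-bit string.
- Replace the stored output of $G$ by a uniform $2\lambda$-bit string.

Except with probability $2^{-\lambda}$, the last string is outside the range of $G$. Both circuits then reject every argument containing $u^*$, so they are equivalent.

Hence consecutive hybrids can be distinguished with advantage $O(2^{-\lambda^{\varepsilon'}})$, for some constant $\varepsilon'>0$. With $\lambda=\lceil(D+n)^{1/\varepsilon'}\rceil$, the total over all $\tau$ is $O(2^{-n})$. □

### 7.2 Proof of Lemma 2

Set $\ell=\lceil2^{\sqrt{\log n}}\rceil$. Then $\ell^{O(\log\log n)}=n^{o(1)}$, while $q$ and $2^{\ell^\varepsilon}$ exceed every polynomial in $n$.

Since distinguishers are nonuniform, we may fix auxiliary random variables, prove indistinguishability for every fixing, and average. For the same reason, we may chain polynomially many steps.

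Every table below is computed from the three given rules by $O(\log\log n)$ passes over at most $n$ clauses, and at most $n$ algebraic computations of size $\ell^{O(1)}$. It uses $n^{o(1)}$ additional bits per example. So all tables fit the bounds of sect. 4.1 for large $n$, and we continue to call these functions rules.

Call a type of clause *safe at size $B$* if $T_\omega\approx T_0$ holds whenever both of the following are true:

- a rule that does not read $\omega$ lists, for each input, bets of size $B$ of that type, with at most $n$ clauses in total;
- $T_\omega=T_0$ at every input where no listed bet wins.

Bets containing a clause with $A=\emptyset$ never win and can be omitted. It suffices to show that arbitrary clauses are safe at size $n^{o(1)}$.

**Step 1: clauses $(A,\mathbf 0)$.** Put $d_0=(\ell+1)^t$. We show that these clauses are safe at size $B_0=2td_0$.

For each bit position $g$, take an LPN sample $v_g=(a_g,b_g)$ and attach it to the owners of $g$. Set $\omega_g=1$ exactly when its error is zero. Then $\omega$ is uniform. A clause $(A,\mathbf 0)$ is true when some $v_g$ with $g\in A$ lies in the kernel $H$ of the linear form
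$$L_s(a,b)=b-\langle a,s\rangle.$$

The following circuit uses the samples, but neither $s$ nor $\omega$. For each listed bet it does four things.

1. It selects $2d_0$ clauses whose sets have a common size $j\le t$.
2. It looks for a nonzero symmetric $j$-linear form $Y$ on $\mathbb F_q^{\ell+1}$ with $Y(v_{g_1},\dots,v_{g_j})=0$ for every selected set $\{g_1,\dots,g_j\}$. This is a linear system.
3. If it finds one, it lists the factors of the polynomial $Y(v,\dots,v)$ that have the form $L_{s'}$. This polynomial is nonzero because $q>j$.
4. It accepts $s'$ if every selected set contains some $g$ with $L_{s'}(v_g)=0$.

If some $s'$ is accepted, the circuit computes the hidden bits using $s'$ and evaluates $T_\omega$. Otherwise it evaluates $T_0$.

Polynomials of constant degree over $\mathbb F_q$ can be factored in randomized time $\mathrm{poly}(\ell,\log q)$ (Kaltofen 1989). Amplifying and fixing the coins gives circuits of size $\ell^{O(1)}$ for item 3.

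We exclude two bad events, simultaneously for all families of $2d_0$ disjoint sets of a common size $j\le t$.

*A wrong secret passes item 4.* For fixed $s'\ne s$, each sample satisfies $L_{s'}(v_g)=0$ with probability $1/q$. So each set passes with probability at most $t/q$, independently of the others.

*A form $Y$ that does not vanish on $H^j$ solves item 2.* Given the errors, each $v_g$ is a fixed translate of a uniform element of $H$. The value $Y(v_{g_1},\dots,v_{g_j})$ is a polynomial of degree $j$ in these elements, with nonzero top part. By the Schwartz–Zippel lemma, each equation holds with probability at most $t/q$, independently of the others.

There are at most $q^{d_0}$ secrets and at most $q^{d_0}$ forms for each $j$. The total probability of the bad events is therefore at most
$$2t\,q^{d_0}M^{2td_0}(t/q)^{2d_0}=2t\,(t^2M^{2t}/q)^{d_0}, \tag{2}$$
which is negligible.

Outside these events, only $s$ can be accepted. If a bet wins, then $L_s^{\otimes j}$ solves item 2, so some $Y$ is found. That $Y$ vanishes on $H^j$. Hence $L_s$ divides $Y(v,\dots,v)$, and $s$ is accepted. If no bet wins, then $T_\omega=T_0$ at that input. In either case the circuit outputs $T_\omega(\mathbf i)$.

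If the $v_g$ are instead uniform, the same bound shows that no $s'$ is accepted at any input, except with negligible probability. The table is then $T_0$. Lemma 1 and Assumption 3 give $T_\omega\approx T_0$.

By exchanging the two bit values, clauses $(A,\mathbf 1)$ are also safe at size $B_0$.

**Step 2: two operations.** Say that a string $\mu$ *matches* $(A,\alpha)$ if $\mu|_A=\alpha$.

*Thinning.* Suppose that some type of clause is safe at size $B$. Let $T$ be the current table. Suppose that a rule gives, at each input, some lists of clauses of that type, with disjoint sets within each list. Draw fresh uniform bits $\mu$, on which neither $T$ nor the lists depend.

Cut each list into blocks of $B$ clauses. Define $T'=T_0$ at inputs where some full block has no clause matched by $\mu$, and $T'=T$ elsewhere. A block with no match is a winning bet on $\mu$. Applying safety with $T$ as the default table gives
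$$T'\approx T.$$
Wherever $T'\ne T_0$, we have $T'=T$, and every list of length at least $BB'$ contains at least $B'$ matched clauses.

*Finishing.* Let auxiliary random bits, independent of $\omega$, determine a string $\mu$, with each $\mu_g$ available to the owners of $g$. Let $T'$ be a rule that may read $\omega$ and the auxiliary bits. Suppose that, wherever $T'\ne T_0$, one of the originally listed bets wins and has at least $B_0$ clauses matched by $\mu$. Then $T'\approx T_0$.

To see this, fix the auxiliary bits and put $z=\omega\oplus\mu$, which is uniform. If a clause is true for $\omega$ and matched by $\mu$, then $z|_A\ne\mathbf 0$.

From each listed bet with at least $B_0$ matched clauses, take the first $B_0$ and change their patterns to $\mathbf 0$. These new bets are computed without reading $z$. Wherever $T'\ne T_0$, one of them wins for $z$. Step 1 now applies.

**Step 3: constant patterns.** Let type $(a,b)$ consist of the clauses $(A,\mathbf 0)$ with $|A|\le a$ and the clauses $(A,\mathbf 1)$ with $|A|\le b$. We prove by induction on $a+b$ that, for $a,b\le t$, this type is safe at some size $B_{a,b}=\ell^{O(1)}$.

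Step 1 covers $a=0$ and $b=0$. Otherwise put
$$B_{a,b}=B_0\,B_{a-1,b}\,B_{a,b-1}.$$

Fix $\omega$ for the moment, and let $I_0$ and $I_1$ be the sets of positions where it equals $0$ and $1$. A true clause $(A,\mathbf 0)$ has $|A\cap I_0|\le a-1$. A true clause $(A,\mathbf 1)$ has $|A\cap I_1|\le b-1$. So the clauses of a winning bet have type $(a-1,b)$ when restricted to $I_0$, and type $(a,b-1)$ when restricted to $I_1$.

Let $\mu$ be uniform and independent of $\omega$. Starting from $T_\omega$, thin twice.

1. Use the bits $\mu|_{I_0}$ and the winning bets restricted to $I_0$.
2. Fix those bits. Use $\mu|_{I_1}$ and the restrictions to $I_1$ of the clauses that were matched in the first round.

Both rounds are allowed by induction. The resulting table $T'$ satisfies $T'\approx T_\omega$ for every fixed $\omega$, and hence also for random $\omega$. Wherever $T'\ne T_0$, some bet wins and has $B_0$ clauses matched by $\mu$ on both $I_0$ and $I_1$. Finishing gives $T'\approx T_0$.

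**Step 4: arbitrary patterns.** There are strings $h_\tau\in\{0,1\}^M$, indexed by $\tau\in\{0,1\}^d$ with $2^d=O(\log n)$, such that every clause is matched by some $h_\tau$. Indeed, random strings miss a given clause with probability at most $\exp(-2^{d-t})$, and there are polynomially many clauses.

Attach the values $(h_\tau(g))_\tau$ to the owners of $g$. For each clause, a rule can then find the first index $\tau^*$ such that $h_{\tau^*}$ matches it.

Draw independent uniform indices $\tau_g\in\{0,1\}^d$, and set $\mu_g=h_{\tau_g}(g)$. If $\tau_g=\tau^*$ for all $g\in A$, then $\mu$ matches the clause.

Start with bets of size $B_0B_{t,t}^d$, fix $\omega$, and thin $d$ times. Round $j$ uses the $j$th bits of the indices $\tau_g$ as its fresh bits. It considers the clauses that survived earlier rounds, and asks that these bits equal the $j$th bit of $\tau^*$ throughout $A$. This is a constant pattern, so Step 3 applies.

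After $d$ rounds we have a table $T'\approx T_\omega$. Wherever $T'\ne T_0$, some winning bet has $B_0$ clauses matched by $\mu$. Finishing gives $T'\approx T_0$. Finally,
$$B_0B_{t,t}^d=\ell^{O(\log\log n)}=n^{o(1)}.$$
This proves the lemma. □

### 7.3 Estimation from an informative scheme

For $\phi$ with values in $[-1,1]$, write $\mathrm{cov}(\phi)=\mathrm{Cov}(y,\phi(x))$.

**Lemma 3** Let $\mathcal W$ be informative, and let $\pi_+$ be known. The following can be done in polynomial time with high probability.

(a) An efficient SQ algorithm can be simulated in at most two branches, one of which receives valid answers throughout.

(b) Suppose that $\min(\pi_+,\pi_-)\ge\epsilon$, and that a polynomial-size list contains a classifier of error at most $\epsilon^2/2$. Then one can select from it a classifier whose error is at most $\epsilon$ up to sign.

*Proof* Expand a nonconstant source as $w(y)=\sum_S\hat w_S\prod_{i\in S}y_i$. Choose a largest set $S$ with $\hat w_S\ne0$, and put $j=|S|\ge1$. By independence,
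$$\mathbb E\Big[w(y)\prod_{i\in S}\big(\phi_i(x_i)-\mathbb E\phi_i\big)\Big]=\hat w_S\prod_{i\in S}\mathrm{cov}(\phi_i). \tag{3}$$
Indeed, a monomial that omits an index of $S$ contributes zero, and no monomial strictly contains $S$.

The left side can be estimated from the source and unlabeled data, counting a failed call as zero. Thus we can estimate $|\mathrm{cov}(\phi)|$ and $\mathrm{cov}(\phi)\,\mathrm{cov}(\phi_0)^{j-1}$ to any inverse polynomial accuracy.

(a) Every query has the form $\psi(x)+y\phi(x)$, and
$$\mathbb E[y\phi]=(2\pi_+-1)\,\mathbb E\phi+\mathrm{cov}(\phi).$$
So only the covariance needs weak data. Let $\tau$ be the tolerance. While the estimate of $|\mathrm{cov}(\phi)|$ is at most $\tau/2$, use the value zero.

At the first query $\phi_0$ with a larger estimate, split into two branches, one for each sign of $\mathrm{cov}(\phi_0)$. In the correct branch, $\mathrm{cov}(\phi_0)$ is known to any inverse polynomial accuracy and has magnitude $\Omega(\tau)$. Every later covariance is then obtained from (3) by division. Both branches are stopped at the algorithm's time bound.

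(b) The variable $y-\mathbb Ey$ has the sign of $y$, and its magnitude lies in $[2\epsilon,2]$. For every classifier $h$,
$$4\epsilon\,\mathrm{err}(h)\le\mathrm{cov}(c)-\mathrm{cov}(h)\le4\,\mathrm{err}(h). \tag{4}$$
Estimate each $|\mathrm{cov}(h)|$ within $\epsilon^2$ and select the largest. The selected $h$ has $|\mathrm{cov}(h)|\ge\mathrm{cov}(c)-4\epsilon^2$. Now apply the left inequality of (4) to $h$ or $-h$. □

### 7.4 Proof of Theorem 1

**Part (a).** A scheme that forces a proper relation is informative, so Lemma 3 is available. Suppose that $\min(\pi_+,\pi_-)>\epsilon$. All positive examples contain the true program $E$, so it occurs among $O(1/\epsilon)$ unlabeled examples with probability at least $0.99$. Consider the iteration of Algorithm 1 that uses it.

Put $\eta=\epsilon^2/4$ and $\theta=\eta/(100m^2)$. Use $O(\theta^{-1}\log(1/\theta))$ examples in step 1. With probability at least $0.99$, the valid examples with any one unseen $u$ have mass at most $\theta$. The label is constant on every cell except the unseen one. There are two cases.

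*Some class has mass at most $\eta$ in the unseen cell.* Use Lemma 3(a) to estimate $\mathbb E[y\mathbf 1_{\text{cell}}]$ for each cell, within $\eta$ divided by the number of cells. One branch gives a classifier of error at most $2\eta$.

*Both classes have mass greater than $\eta$ in the unseen cell.* A call to a source of arity $k$ succeeds with probability $\Omega(\epsilon^k)$. Given its labels, a forced block lies in the unseen cell with probability at least $\eta^r$. So step 4 collects $n$ blocks in polynomial time, with high probability.

Given their labels, the $m$ strings $u$ are independent, and each takes any one value with probability at most $\theta/\eta$. They are therefore distinct with probability at least $0.99$. In that event, the classifier of step 4 equals $c$.

In both cases the list contains a classifier of error at most $\epsilon^2/2$, and Lemma 3(b) applies. Every iteration is stopped at a fixed polynomial time bound.

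With labeled examples, steps 3 and 4 can be carried out directly, and the best candidate, including the constants, can be chosen by validation. Hence $\mathcal C_R$ is also efficiently PAC learnable.

**Part (b).** The failure probability of each source depends only on the prior. We may therefore give the predictor, in advance, polynomially many revealed tuples from each source. Fix the labels of the labeled examples and of the test example. Call these examples *special*.

We generate the other labels from hidden bits. Choose a constant $d$ so that, in every source, each possible pattern of a revealed tuple has probability greater than $2^{-d}$. Give each revealed tuple $d$ fair bits, owned by its entries.

Reserve one value of these bits for each pattern in the support of its source. All remaining values select a pattern drawn in advance from the normalized remaining probability. This gives exactly the correct law. Fix all the advance draws.

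The predictor sees an encoding of the table $T_\omega$ of $\Pi_R$. This table is a rule that reads $\omega$. It equals $\bot$ unless all $n$ blocks of the input satisfy $R$.

Consider an input. Its $m$ block entries are distinct, so at least $n^\beta-1$ blocks contain no special example. Such a block meets at most $r$ revealed tuples. Since $\mathcal W$ does not force $R$, some choice of patterns for those tuples makes the block violate $R$. The reserved bit values for these patterns define a clause on at most $rd$ bits. If the block satisfies $R$, this clause is true.

Let $k$ be the largest arity in $\mathcal W$. A block shares a revealed tuple with at most $rk$ other blocks. A greedy choice thus gives at least
$$\frac{n^\beta-1}{rk+1}\ge\lceil n^{\beta/2}\rceil$$
clauses with disjoint sets, for large $n$. The choice uses only each example's tuple number, source and position, and whether it is special. It does not read $\omega$.

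Lemma 2 now gives $T_\omega\approx T_0$, where $T_0\equiv\bot$. We may implement $T_0$ with all payloads zero. That encoding does not depend on the test label, so the predictor's views for the two values of the test label are indistinguishable. This proves the bound on prediction.

Finally, suppose that an efficient learner in the sense of Definition 1 existed. Run it with $\epsilon=\min(\pi_+,\pi_-)/2$. Then use $\lfloor\sqrt n\rfloor$ labeled examples to choose among $h$, $-h$ and the majority constant. The result predicts with probability $\max(\pi_+,\pi_-)+\Omega(1)$, which contradicts the bound. □

**Proof of Corollary 2.** With probability $1-o(1)$, a group of size $4n$ has at least $n$ members in each class, and all its ciphertexts are distinct. Try $n$ members of each part as arguments of $E$. Exactly the positive part opens the lock.

For the lower bound, note that at prior $1/2$ the hidden sign of a group is independent of its announced vector. Fix the announced vectors, and use one hidden bit per group. Treat labeled and test examples as special, as above.

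The $n$ block entries of an input meet at least $(n/2-1)/n^{1-\beta}$ groups. If all entries are positive, one known value of the hidden bit is excluded in each of these groups. This is a bet of size at least $n^{\beta/2}$, and Lemma 2 applies as before. □

### 7.5 Proof of Theorem 2

If $\min(\pi_+,\pi_-)\le\epsilon$, a constant classifier suffices. So assume otherwise in the positive statements.

(a) Suppose that $\mathcal W$ certifies class $s$ at some position of a source of arity $k$. A call succeeds with probability $\Omega(\epsilon^k)$, and the example at that position then has law $P_s$. If both classes are certified, we can sample $P_+$ and $P_-$, mix them according to the prior, and run the PAC learner.

If class $s$ is not certified, Theorem 1 with $R=\{s\}$ gives a class that is efficiently PAC learnable but not efficiently learnable from $\mathcal W$.

(b) Run the SQ learner with target error $\epsilon^2/2$ through Lemma 3(a), a constant number of times. Select among its outputs by Lemma 3(b).

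For the last statement, a concept class has at most $2^{\mathrm{poly}(n)}$ members. By Hoeffding's inequality and a union bound, polynomially many calls estimate (3), with all $\phi_i=h$, for every member $h$ at once. Apply the selection rule of Lemma 3(b) to the whole class. □

### 7.6 Proof of Theorem 3

Predict $+1$ exactly on the span of the positive examples seen so far. This makes at most $\ell$ mistakes, so the class is efficiently PAC learnable.

Let $P_+$ be uniform on the hyperplane, and let $P_-$ be uniform on its complement. Put $\delta=1-\pi_+/\sqrt{\pi_S}$. We simulate SU data from LPN samples with noise rate $\delta$.

For a similar pair, take two samples as the rows of a matrix and multiply on the left by a uniform invertible $2\times2$ matrix. The new vectors $a$ are uniform and independent of the new errors. The error vector is zero with probability $(1-\delta)^2=\pi_+^2/\pi_S$, and is otherwise uniform among nonzero vectors. The result is within total variation distance $O(1/q)$ of (1).

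For an unlabeled point, keep a sample with probability $\sqrt{\pi_S}$, and otherwise replace it by a uniform vector. The result is within distance $O(1/q)$ of $P$.

Run the supposed learner with $\epsilon=\min(\pi_+,\pi_-)/2$. If it succeeds, the two class-conditional errors of $h$ or of $-h$ sum to at most $1/2$. Hence $|\mathbb E_{P_+}h-\mathbb E_{P_-}h|\ge1$. On a fresh similar pair,
$$\mathrm{Cov}\big(h(x),h(x')\big)=\frac{\pi_+^2\pi_-^2}{\pi_S^2}\big(\mathbb E_{P_+}h-\mathbb E_{P_-}h\big)^2\ge\frac{\pi_+^2\pi_-^2}{\pi_S^2}.$$

If the original samples are uniform, the two simulated points are independent, and this covariance is zero for every $h$. Estimating it therefore distinguishes LPN samples from uniform ones. □

## 8 Conclusion

Every informative tuple scheme supports statistical query learning when the prior is known, and this accounts for efficient gradient methods such as those for SU classification. Under our cryptographic assumptions, the guarantee does not extend to all efficient learning unless the scheme supplies certain examples of both classes. Under the same assumptions, weak schemes also differ among themselves: similar pairs and dissimilar pairs cannot replace each other, and no fixed group size can replace the next.

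Theorem 1 gives a necessary condition for one weak scheme to replace another, namely that it force every relation the other forces. We do not claim that this condition is sufficient in general, since it ignores the probabilities of the possible patterns. It also remains open whether labels can be separated from similar and dissimilar pairs together without obfuscation.
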